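# Sharp stability guarantees for model-based stochastic optimization without gradient moments or strongly convex divergences

Claude

*Autonomous unpublished manuscript*

## Abstract

Asi and Duchi proved that accurate model-based methods with Bregman divergences are stable under three hypotheses: finite variance of the subgradients at the optimum, a strongly convex distance-generating function, and square-summable stepsizes. We remove all three for problems with a compact solution set. Noise is measured only through function values, and the admissible divergences include the entropy on the orthant and logarithmic barriers. We bound the probability that the iterates ever leave a neighborhood of the solution set by an explicit series in the stepsizes and the noise distribution, and we prove a converse for nonincreasing stepsizes. This gives exact criteria for almost sure stability and convergence, with no upper bound on the growth of the losses. For unbounded solution sets, we show that square summability cannot be weakened.

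## 1 Introduction

We study the stability of methods for the problem

$$\text{minimize}\;\; F(x)=\mathbb E[f(x;S)]\quad\text{subject to}\;\; x\in\mathcal X, \tag{1}$$

where $\mathcal X\subset\mathbb R^n$ is closed and convex and each $f(\cdot;s)$ is closed, proper and convex. The optimal value $F^\star$ is finite and is attained on a set $\mathcal X^\star$. Elsewhere $F$ may be $+\infty$.

Given i.i.d. samples $S_k$ and deterministic stepsizes $\alpha_k>0$, the method of Asi and Duchi [1] forms a model $f_{x_k}(\cdot;S_k)$ of the sampled loss and sets

$$x_{k+1}=\operatorname*{argmin}_{x\in\mathcal X}\Big\{f_{x_k}(x;S_k)+\frac1{\alpha_k}D_h(x,x_k)\Big\}, \tag{2}$$

where $D_h(y,x)=h(y)-h(x)-\langle h'(x),y-x\rangle$. Write

$$V(x)=\inf_{y\in\mathcal X^\star}D_h(y,x).$$

The main theorem of [1] concerns accurate models and strongly convex $h$. If $\mathbb E\|f'(x^\star;S)\|_*^2$ is bounded on $\mathcal X^\star$, one step increases the expected divergence from a solution by $O(\alpha_k^2)$. Hence the method is *stable*, meaning that $\sup_kV(x_k)<\infty$ almost surely, whenever $\sum_k\alpha_k^2<\infty$. Convergence is then deduced under second-moment bounds away from $\mathcal X^\star$.

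That theorem does not cover the stepsizes $k^{-1/2}$, infinite variance, or the entropy on an unbounded domain. It also leaves open which of its hypotheses are needed.

### 1.1 Approach and Contribution

We replace the subgradient at the optimum by a variable $Z(S)$ that bounds how far the sampled loss can fall below its value at a solution. The law of $Z$ and the stepsizes define a series $\Psi(M)$, $M>0$, given in (4). Our results are as follows.

- **An escape bound (Theorem 1).** For all stepsizes and horizons, the probability of leaving a suitable sublevel set of $V$ is at most a constant times $\Psi(M)$.
- **Stability and convergence (Corollary 3.1).** The method is stable if $\Psi(M)<\infty$ for some $M$. It converges to $\mathcal X^\star$ if this holds for all $M$ and $\sum_k\alpha_k=\infty$.
- **A converse (Theorem 2 and Corollary 4.1).** For every law of $Z$ and all nonincreasing, nonsummable stepsizes, neither criterion can be weakened.

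Under the variance assumption of [1], the exact condition on nonincreasing stepsizes becomes $\alpha_k=O(k^{-1/2})$. In well-specified logistic regression, the proximal point method converges for all nonsummable $\alpha_k=o(1/\log k)$, even if the covariates have no moments.

The proof in [1] discards the decrease of $V$ caused by the suboptimality of the iterate. We show that this decrease is uniform outside each neighborhood of $\mathcal X^\star$ and survives truncation. The losses may therefore be arbitrarily large or variable away from the optimum.

We add two assumptions to those of the stability theorem in [1]. One is compactness of $\mathcal X^\star$, which cannot be omitted (Proposition 1). The other is a continuity property shared by all divergences listed in [1]. The constants in Theorem 1 come from a compactness argument and are not explicit.

### 1.2 Related work

The closest results are [1] and its Euclidean predecessor [2]. Convergence theorems for stochastic proximal point methods in Hilbert and Hadamard spaces [5, 16] also use square-summable stepsizes, together with integrability or growth conditions away from the solution. Truncated models [3] and clipping [14] give cheaper updates under further assumptions on the problem. Schaipp, Gower and Taylor [18] quantify how the suboptimality of model-based methods depends on the scale of the stepsize.

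Measuring noise by $f(x^\star;S)-\inf f(\cdot;S)$ is familiar from stochastic Polyak stepsizes [13] and also appears in [18]. Those works use its mean to bound an error floor, whereas we use its tail. Hendrikx [10] studies notions of variance for relatively smooth mirror descent without a strongly convex $h$. Vural et al. [19] handle infinite variance by matching the uniform convexity of $h$ to a global gradient moment.

Stepsizes that are not square summable have a long history in explicit stochastic approximation. Benaïm [4] gives sufficient conditions under moment and sub-Gaussian assumptions, and Wang, Chong and Kulkarni [21] give pathwise characterizations. Nguyen et al. [15] pair a $p$th noise moment with $\sum_k\alpha_k^p<\infty$. These results control the noise in the update along the trajectory. Under our assumptions that noise need not be integrable, even at the solution.

The tradeoff between tails and window lengths is classical for delayed sums of i.i.d. variables [9, 11, 12], and our estimates for sums belong to that tradition. Our contribution is to show that such a criterion, applied to function values, governs the iteration (2). We also use truncation as in Fuk and Nagaev [7], exponential drift bounds as in Hajek [8], and the compactness argument of Wald's consistency proof [20].

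**Notation.** We fix a norm $\|\cdot\|$ with dual $\|\cdot\|_*$ and put $\nu(x)=1+\|x\|$. We write $\mathcal F_k=\sigma(S_1,\dots,S_k)$, $V_k=V(x_k)$ and $Z_k=Z(S_k)$.

## 2 Models and divergences

The function $h$ is closed, convex, and differentiable on the interior of its domain. We take the updates to be well defined and measurable, with values in $\mathcal X^\circ=\mathcal X\cap\operatorname{int}\operatorname{dom}h$.

**Models.** We keep the labels of [1], and call a model *accurate* if it satisfies the following conditions.

- (C.i) The function $f_x(\cdot;s)$ is convex.
- (C.ii) We have $f_x(\cdot;s)\le f(\cdot;s)$, with equality at $x$.
- (C.v) For a fixed $\epsilon>0$ and a fixed function $C\ge0$, the update $x^+$ from $x$ with stepsize $\alpha$ satisfies
$$f(x^+;s)\le f_x(x^+;s)+\frac{1-\epsilon}{\alpha}D_h(x^+,x)+C(s)\alpha.$$

The exact model $f_x=f$, which gives the proximal point method, has $\epsilon=1$ and $C=0$.

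**Assumption A1.** The set $\mathcal X^\star$ is nonempty, compact and contained in $\operatorname{dom}h$. For each $y\in\mathcal X^\star$, $D_h(y,x)\to0$ as $x\to y$ within $\mathcal X^\circ$.

The continuity requirement is automatic if $\mathcal X^\star\subset\operatorname{int}\operatorname{dom}h$. For the entropy it also holds on the boundary.

**Divergences.** The next two assumptions share an exponent $\gamma\in[0,1]$.

**Assumption A2.** There is a nondecreasing $\omega:\mathbb R_+\to\mathbb R_+$, positive on $(0,\infty)$, such that $\omega(t)/(1+t)^\gamma\to\infty$ as $t\to\infty$ and

$$D_h(y,x)\ge\nu(x)^\gamma\,\omega\Big(\frac{\|y-x\|}{\nu(x)}\Big)\qquad(y\in\mathcal X,\ x\in\mathcal X^\circ).$$

If A2 holds for one $\gamma$, it holds for all smaller ones. Here are three examples.

*Strongly and uniformly convex functions.* If $D_h(y,x)\ge c\|y-x\|^p$ with $p\ge2$, then A2 holds with $\gamma=1$ and $\omega(t)=ct^p$.

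*Entropy on the orthant.* Let $\omega(t)=(1+t)\log(1+t)-t$ and $u_i=(y_i-x_i)/x_i$. Then $D_h(y,x)=\sum_ix_i\omega(u_i)\ge\sum_ix_i\omega(|u_i|)$. Jensen's inequality, with an extra unit weight at $0$, gives A2 for the $\ell_1$ norm with $\gamma=1$.

*Logarithmic barriers.* For $h(x)=-\sum_i\log x_i$, let $\omega(t)=t-\log(1+t)$. Then $D_h(y,x)=\sum_i\omega(u_i)\ge\omega(\max_i|u_i|)$, which gives A2 for the $\ell_\infty$ norm with $\gamma=0$.

The last two functions are not strongly convex on the orthant.

**Assumption A3.** There is a measurable $Z\ge0$ with $\mu:=\mathbb E Z(S)\in(0,\infty)$ such that, for almost every $s$, we have $C(s)\le Z(s)^2$ and

$$f(y;s)-f(x;s)\le Z(s)\,\nu(x)^\gamma\qquad(y\in\mathcal X^\star,\ x\in\mathcal X). \tag{3}$$

Condition (3) bounds the losses only from below.

**Lemma 2.1.** *Let $\mathcal X^\star$ be compact. For almost every $s$, the function $f(\cdot;s)$ is affine on $\mathcal X^\star$. Moreover:*

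*(a) If $g(s)\in\partial f(x^\star;s)$ is integrable and $\langle\mathbb Eg,x-x^\star\rangle\ge0$ on $\mathcal X$, then (3) holds with $\gamma=1$ and $Z=\|g\|_*\max_{\mathcal X^\star}\nu$.*

*(b) If $f\ge0$, then (3) holds with $\gamma=0$ and the integrable variable $Z(s)=\max_{\mathcal X^\star}f(\cdot;s)$.*

The selection $g$ in (a) is the one used in the proof in [1]. After adding $1+\sqrt C$ to $Z$, the hypotheses of that paper therefore give A2 and A3 with $\mathbb EZ^2<\infty$.

## 3 Stability and convergence guarantees

Define

$$\rho(t)=\frac{t\,\mathbb P(Z>t)}{2\mu},\qquad Q(T)=\sup_{0<t\le T}\rho(t)^{T/t},\qquad \Psi(M)=\sum_k\alpha_kQ\Big(\frac M{\alpha_k}\Big). \tag{4}$$

Markov's inequality gives $\rho\le\frac12$, and so $0<Q\le\frac12$. To interpret the definition, note that a displacement $M$ at stepsize $\alpha$ can be caused by $M/(\alpha t)$ samples of size $t$ in quick succession. The supremum selects the most likely size. The choice $t=T$ corresponds to a single sample and gives

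$$\sum_k\mathbb P(\alpha_kZ>M)\le\frac{2\mu}{M}\Psi(M). \tag{5}$$

### 3.1 Stability

**Theorem 1.** *Let A1–A3 hold, and let $x_k$ follow (2) with accurate models. For every $\eta,M>0$ there are finite $H$ and $B$ such that, for every finite or infinite stepsize sequence and every $x_1$ with $V(x_1)\le\eta$,*

$$\mathbb P\Big(\sup_kV(x_k)>H\Big)\le B\,\Psi(M).$$

*The constants depend on the models only through $\epsilon$ and $Z$. For fixed $\eta$, one can take $H=\eta+O(M)$ as $M\to0$.*

With a constant stepsize $\alpha$, the recursion of [1] controls the iterates for about $\alpha^{-2}$ steps. By the estimates in Section 5.4, Theorem 1 controls them for order $\alpha^{-p}$ steps if $\mathbb EZ^p<\infty$. If $Z$ has an exponential moment, it controls them for $e^{c/\alpha}$ steps.

### 3.2 Almost sure guarantees

**Corollary 3.1.** *Let A1–A3 hold, and let $x_k$ follow (2) with accurate models from any $x_1\in\mathcal X^\circ$.*

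*(a) If $\Psi(M)<\infty$ for some $M>0$, then $\sup_kV(x_k)<\infty$ and $\sup_k\|x_k\|<\infty$ almost surely.*

*(b) If $\Psi(M)<\infty$ for all $M>0$ and $\sum_k\alpha_k=\infty$, then $V(x_k)\to0$ and $\operatorname{dist}(x_k,\mathcal X^\star)\to0$ almost surely.*

The series is easy to check in the usual cases.

**Corollary 3.2.** *(a) Suppose $\mathbb EZ^p<\infty$ for some $p\ge1$, and $\#\{k:\alpha_k\ge u\}=O(u^{-p})$ as $u\to0$. Then $\Psi(M)<\infty$ for all $M$. This covers both $\sum_k\alpha_k^p<\infty$ and $\alpha_k=O(k^{-1/p})$.*

*(b) Suppose $Z$ has an exponential moment. Then $\Psi(M)<\infty$ for some $M$ if $\alpha_k=O(1/\log k)$, and for all $M$ if $\alpha_k=o(1/\log k)$.*

Under A1, the case $p=2$ contains the almost sure stability theorem of [1]. For nonsummable stepsizes it also yields convergence, without the additional moment bounds of [1, Proposition 1].

**Example 1** (Logistic regression)**.** Let $S=(a,b)$ with $b\in\{\pm1\}$, and let $f(x;S)=\log(1+e^{-b\langle a,x\rangle})$. Suppose that $\mathbb P(b\mid a)=e^{-f(x^\star;S)}$, and that $a$ has any law not concentrated on a proper subspace. Then $x^\star$ is the unique minimizer, and $Z=f(x^\star;S)$ satisfies $\mathbb P(Z>t)\le2e^{-t}$. For any divergence satisfying A1 and A2, the proximal point method converges for all nonsummable $\alpha_k=o(1/\log k)$. When $x^\star=0$, the gradient at the optimum has norm $\|a\|_*/2$, which need not have any finite moment. $\diamond$

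## 4 Sharpness of the guarantees

### 4.1 Lower bounds

The converse applies when noise of size $Z$ appears in the subgradients throughout a region.

**Assumption A4.** The set $\mathcal K\subset\operatorname{int}\mathcal X\cap\operatorname{int}\operatorname{dom}h$ is compact. There are finitely many unit vectors $v_i$ and integrable variables $Y_i$ such that

$$\langle g,v_i\rangle\ge Y_i(s)\qquad(x\in\mathcal K,\ g\in\partial f(x;s)).$$

For some $a\in(0,1]$ and $t_1>0$ with $\mathbb P(Z>t_1)>0$,

$$\max_i\mathbb P(Y_i>at)\ge a\,\mathbb P(Z>t)\qquad(t\ge t_1).$$

**Theorem 2.** *Let A4 hold, and let $x_k$ follow (2) with the exact model. There is $\Gamma>0$, depending only on $a$, $t_1$ and the laws of $Z$ and the $Y_i$, with the following property. Let $R>0$ bound $\|h'(x)-h'(x')\|_*$ on $\mathcal K$. For each $\bar\alpha$ there is $B<\infty$ such that all finite or infinite nonincreasing stepsize sequences with $\alpha_1\le\bar\alpha$ satisfy*

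$$\mathbb P(x_k\in\mathcal K\text{ for all }k)\le B\exp\big(-\Psi(\Gamma R)/B\big).$$

We apply this to two families of problems.

**(I) Additive noise.** Let $\mathcal X=\operatorname{dom}h=\mathbb R^n$, with A2 holding for $\gamma=1$. Let $f(x;\xi)=F(x)+\langle\xi,x\rangle$, where $F$ is any finite convex function with a unique minimizer $x^\star$, and $\xi$ has mean zero and unbounded support. Take $Z=\nu(x^\star)\|\xi\|_*$.

**(II) Nonnegative losses with any prescribed law of $Z$.** Let $\mathcal X=[\frac12,\infty)\subset\operatorname{int}\operatorname{dom}h$, with A2 holding for some $\gamma$, and let $x_1\ge1$. Let $S=(Z,N)$, where $N$ is independent of $Z$ and $\mathbb P(N=m)=2^{-m}$ for $m\ge1$. Set

$$f(x;S)=\begin{cases}\mu|x-1|,&N=1,\\ Z\,[1-x/N]_+,&N\ge2.\end{cases}$$

**Corollary 4.1.** *Every problem in (I) and (II) satisfies A1–A3. Use the exact model with nonincreasing, nonsummable stepsizes. Then*

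$$\mathbb P\big(\sup_kV_k<\infty\big)=\mathbf 1\{\Psi(M)<\infty\text{ for some }M\},$$

$$\mathbb P(V_k\to0)=\mathbf 1\{\Psi(M)<\infty\text{ for all }M\}.$$

For $\alpha_k=\alpha_0k^{-\beta}$ with $0<\beta\le1$, inequality (5) and Corollary 3.2 show that both conditions are equivalent to $\mathbb EZ^{1/\beta}<\infty$.

Likewise, for nonincreasing stepsizes, $\alpha_k=O(k^{-1/p})$ is necessary for stability under all laws with $\mathbb EZ^p<\infty$. If it fails, choose increasing $k_j\ge2^j$ with $k_j\alpha_{k_j}^p\ge2^j$. Let $Z=j/\alpha_{k_j}$ with probability $1/k_j$, and let $Z=0$ otherwise. Then $\mathbb EZ^p<\infty$, but the left side of (5) is infinite for every $M$.

For irregular stepsizes, it is not enough to rule out single large samples and large deviations of bounded noise.

**Example 2** (Clusters of moderate samples)**.** Let $z_1=8$ and $z_{j+1}=z_j^3$. Let $Z=z_j$ with probability $p_j=\exp(-z_j^{1/3})$, and let $Z=0$ otherwise. All moments of $Z$ are finite. In phase $j$, take $\lceil\exp(z_j^{1/2})\rceil$ steps of size $1/(jz_j)$.

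For fixed $M$ and large $j$ we have $\mathbb P(Z>Mjz_j)\le2e^{-z_j}$. Thus $\sum_k\mathbb P(\alpha_kZ>M)$ and $\sum_ke^{-M/\alpha_k}$ are both finite for every $M$. However, for large $j$,

$$Q(Mjz_j)\ge\rho(z_j/2)^{2Mj}\ge\exp(-2Mjz_j^{1/3}).$$

Hence $\Psi(M)=\infty$ for every $M$, and problem (II) is almost surely unstable. $\diamond$

### 4.2 Unbounded solution sets

**Proposition 1.** *Let $\alpha_k$ be bounded with $\sum_k\alpha_k^2=\infty$. There is a problem on $\mathbb R^2$, with uniformly Lipschitz losses and a ray of solutions, on which the Euclidean proximal point method started at $0$ has $\sup_kV(x_k)=\infty$ almost surely.*

## 5 Proofs of results from Sections 2 and 3

### 5.1 Proof of Lemma 2.1

Choose a countable dense subset of $\mathcal X^\star$ that is closed under midpoints. Almost surely $f(\cdot;S)$ is finite on this subset. It also satisfies the midpoint inequality there with equality, because both sides have mean $F^\star$. It is therefore finite, continuous and affine on $\operatorname{ri}\mathcal X^\star$. Taking limits along segments [17, Corollary 7.5.1] extends this to $\mathcal X^\star$.

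For (a), fix $y\in\mathcal X^\star$. The variable $f(y;S)-f(x^\star;S)-\langle g,y-x^\star\rangle$ is nonnegative and has nonpositive mean, so it vanishes almost surely. Applying this to an affine basis of $\mathcal X^\star$ makes it vanish for all $y\in\mathcal X^\star$ at once. Hence

$$f(y;s)-f(x;s)\le\langle g,y-x\rangle\le\|g\|_*\nu(y)\nu(x).$$

For (b), inequality (3) is immediate. The variable $Z$ is integrable because the values of $f$ on an affine basis of $\mathcal X^\star$ are integrable. □

### 5.2 Proof of Theorem 1

We first record what A2 implies about $V$.

**Lemma 5.1.** *There is $K_0$ such that $\nu(x)^\gamma\le K_0(1+V(x))$ on $\mathcal X^\circ$. The sublevel sets of $V$ are bounded, and $V(x_j)\to0$ implies $\operatorname{dist}(x_j,\mathcal X^\star)\to0$.*

**Proof.** Let $r=\max_{\mathcal X^\star}\|\cdot\|$ and $y\in\mathcal X^\star$. If $\|x\|\ge2r+1$, then $\|y-x\|\ge\nu(x)/2$. Thus $D_h(y,x)\ge\nu(x)^\gamma\omega(1/2)$, which gives the first claim.

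For such $x$, put $x'=(x+y)/2\in\mathcal X^\circ$. By monotonicity of $h'$,

$$D_h(y,x)=D_h(y,x')+D_h(x',x)+\langle h'(x')-h'(x),x'-x\rangle\ge D_h(y,x')+\omega(1/4).$$

Repeating this halving shows that $V(x)\to\infty$ as $\|x\|\to\infty$. The last claim now follows from $V(x)\ge\omega(\operatorname{dist}(x,\mathcal X^\star)/\nu(x))$. □

The next lemma is the main step. For an accurate update $x^+(s)$ from $x$ with stepsize $\alpha$, define

$$\Delta(s)=\frac{V(x^+(s))-V(x)}{\alpha\,\nu(x)^\gamma}.$$

**Lemma 5.2.** *Fix $\eta,M_0>0$. There are positive constants $K,L,c,\bar\alpha$ such that every accurate update satisfies the following.*

*(a) If $\alpha Z(s)\le M_0$, then $\Delta(s)\le KZ(s)$.*

*(b) If $\alpha\le\bar\alpha$ and $V(x)>\eta$, then $\mathbb E[\max\{\Delta,-L\}\mathbf 1\{\alpha Z\le M_0\}]\le-c$.*

**Proof.** Let $y\in\mathcal X^\star$ attain $V(x)$. Optimality in (2) gives the three-point inequality ([6]; [1, Lemma 6.2])

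$$\alpha\big[f_x(x^+;s)-f_x(y;s)\big]\le D_h(y,x)-D_h(y,x^+)-D_h(x^+,x).$$

Put $t=\|x^+-x\|/\nu(x)$, so that $\nu(x^+)\le(1+t)\nu(x)$. Conditions (C.ii), (C.v), A2 and A3 give

$$\Delta\le\frac{f(y;s)-f(x^+;s)}{\nu(x)^\gamma}-\frac\epsilon\alpha\omega(t)+\alpha Z^2\le Z(1+t)^\gamma-\frac\epsilon\alpha\omega(t)+\alpha Z^2. \tag{6}$$

Choose $\tau$ such that $\epsilon\omega(t)\ge M_0(1+t)^\gamma$ for $t\ge\tau$. Then (a) holds with $K=1+\tau+M_0$.

Suppose (b) fails for all $L,c,\bar\alpha$. Then there are updates, indexed by $j$, with $\alpha_j\to0$, $V(x_j)>\eta$ and

$$\mathbb E[\max\{\Delta_j,-j\}\mathbf 1\{\alpha_jZ\le M_0\}]>-1/j.$$

Pass to a subsequence on which $y_j\to\bar y\in\mathcal X^\star$, and either $x_j\to\bar x$, or $\|x_j\|\to\infty$ and $x_j/\nu(x_j)\to d$ with $\|d\|=1$. The integrands are at most $KZ$. Fatou's lemma therefore gives

$$\mathbb E\bar\Delta\ge0,\qquad\text{where }\bar\Delta=\limsup_j\Delta_j\le KZ. \tag{7}$$

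Fix $s$ with $\bar\Delta(s)>-\infty$, and work along a further subsequence on which $\Delta_j(s)\to\bar\Delta(s)$. For every $\delta>0$ we have $\inf_{t\ge\delta}\omega(t)/(1+t)^\gamma>0$. The last expression in (6) thus forces $t_j\to0$.

*Case 1: $x_j\to\bar x$.* Assumption A1 gives $\bar x\notin\mathcal X^\star$, and $t_j\to0$ gives $x_j^+\to\bar x$. By Lemma 2.1 and lower semicontinuity,

$$\bar\Delta(s)\le\frac{f(\bar y;s)-f(\bar x;s)}{\nu(\bar x)^\gamma}.$$

This also holds when $\bar\Delta(s)=-\infty$. The right side has negative mean, contradicting (7).

*Case 2: $\|x_j\|\to\infty$.* Fix $x^\star\in\mathcal X^\star$ and $R>\operatorname{diam}\mathcal X^\star$. Then $x^\star+Rd\in\mathcal X\setminus\mathcal X^\star$, so

$$G(s)=\frac{f(x^\star+Rd;s)-f(x^\star;s)}R$$

has mean in $(0,\infty]$. Since $t_j\to0$, the points $p_j=x^\star+R(x_j^+-x^\star)/\nu(x_j)$ tend to $x^\star+Rd$. For large $j$, convexity gives

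$$\frac{f(x_j^+;s)-f(x^\star;s)}{\nu(x_j)}\ge\frac{f(p_j;s)-f(x^\star;s)}R.$$

The values $f(y_j;s)$ are bounded, so

$$\limsup_j\frac{f(y_j;s)-f(x_j^+;s)}{\nu(x_j)}\le-G(s).$$

If $\gamma=1$, then (6) gives $\bar\Delta\le-G$. If $\gamma<1$, it gives $\bar\Delta=-\infty$ on the event $\{G>0\}$, which has positive probability. Both conclusions contradict (7). □

We now turn to the noise. Fix $t_0>0$ with $\mathbb P(Z>t_0)>0$. Taking $t=\min\{t_0,M/\alpha\}$ in (4) shows that

$$\inf_{\alpha\ge\alpha_0}\alpha Q(M/\alpha)>0\qquad\text{for all }\alpha_0,M>0. \tag{8}$$

Let $\phi(u)=e^u-1-u$.

**Lemma 5.3.** *For every $c>0$ there is $A<\infty$ such that, for all $T\ge\max\{1,t_0\}$ and $u>0$, the variable $X=(1+Z)\mathbf 1\{Z\le T\}$ satisfies*

$$\mathbb E\phi(uX)\le cu+e^{AuT}Q(T)/T.$$

**Proof.** Write $Q(T)=e^{-\theta T}$. Then $\rho(t)\le e^{-\theta t}$ for $t\le T$, and $0<\theta\le\theta_0:=t_0^{-1}\log(1/\rho(t_0))$. Let $A_0\ge4$.

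Suppose first that $u\le\theta/A_0$. Then

$$\mathbb E\phi(2u(Z\wedge T))=\int_0^T2u(e^{2ut}-1)\mathbb P(Z>t)\,dt\le8\mu u^2\int_0^Te^{2ut}\rho(t)\,dt\le\frac{16\mu u}{A_0}.$$

Also $\phi(2u)\le2u^2e^{2u}\le2\theta_0e^{\theta_0}u/A_0$. By convexity, $\mathbb E\phi(uX)$ is at most the average of these two bounds. This is at most $cu$ if $A_0$ is large enough.

If $u>\theta/A_0$, then $e^{A_0uT}Q(T)\ge1$. Since $X\le2T$,

$$\mathbb E\phi(uX)\le u(1+\mu)e^{2uT}\le e^{(3+\mu)uT}/T.$$

Take $A=A_0+3+\mu$. □

**Lemma 5.4.** *For each $c\in(0,1]$ there is $\kappa<\infty$ such that, for all $M>0$ and $w_0\in(0,1]$, there is $B<\infty$ with the following property. Let $w_k\in[w_0,1]$ be $\mathcal F_{k-1}$-measurable. Let $U_k$ be $\mathcal F_k$-measurable, with*

$$|U_k|\le1+Z_k,\qquad\mathbb E[U_k\mid\mathcal F_{k-1}]\le-c.$$

*For any stepsizes, with probability at least $1-B\Psi(M)$,*

$$\alpha_k\max\{1,Z_k\}\le M\ \text{ for all }k,\qquad\sum_{k=i}^j\alpha_kw_kU_k\le\kappa M\ \text{ for all }i\le j.$$

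**Proof.** Put $T_k=M/\alpha_k$ and $q_k=Q(T_k)/T_k$, so that $\sum_kq_k=\Psi(M)/M$. By enlarging $B$, we may assume that $\Psi(M)$ is below any fixed threshold. By (8), we may thus assume

$$\sum_kq_k\le1/e,\qquad T_k\ge\max\{1,t_0\},\qquad\mathbb E[(1+Z)\mathbf 1\{Z>T_k\}]\le c/4.$$

By (5), all $Z_k\le T_k$ outside an event of probability at most $2\mu\sum_kq_k$. It remains to control the sums with $U_k$ replaced by $\hat U_k=U_k\mathbf 1\{Z_k\le T_k\}$.

Let $X_k=(1+Z_k)\mathbf 1\{Z_k\le T_k\}$. Then $|\hat U_k|\le X_k$ and $\mathbb E[\hat U_k\mid\mathcal F_{k-1}]\le-3c/4$. Let $A$ be the constant of Lemma 5.3 for $c/4$. We use $e^z\le1+z+\phi(|z|)$, and $\phi(wz)\le w\phi(z)$ for $w\in[0,1]$. For every $\lambda>0$, these give

$$\begin{aligned}
\mathbb E[e^{\lambda\alpha_kw_k\hat U_k}\mid\mathcal F_{k-1}]&\le\exp\big(-\tfrac c2w_0\lambda\alpha_k+e^{A\lambda M}q_k\big),\\
\mathbb Ee^{\lambda\alpha_kX_k}&\le\exp\big((2+\mu)\lambda\alpha_k+e^{A\lambda M}q_k\big).
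\end{aligned} \tag{9}$$

Partition the indices into consecutive *full* blocks, whose stepsizes sum to a number in $[M,2M)$, and possibly one final block with a smaller sum. For a union $J$ of consecutive blocks, put $q(J)=\sum_{k\in J}q_k$ and choose

$$\lambda=\frac{\log(1/q(J))}{AM}\ge\frac1{AM}.$$

Iterate (9) over $J$ and apply Markov's inequality. If $J$ is a single block, then

$$\mathbb P\Big(\sum_{k\in J}\alpha_kX_k>(A+4+2\mu)M\Big)\le e\,q(J).$$

If $J$ consists of $\ell$ full blocks, then

$$\mathbb P\Big(\sum_{k\in J}\alpha_kw_k\hat U_k>AM\Big)\le e\,q(J)\,e^{-cw_0\ell/(2A)}.$$

Each index lies in at most $\ell$ unions of $\ell$ consecutive blocks. The total probability of all these events is therefore at most

$$e\Big(1+\sum_{\ell\ge1}\ell e^{-cw_0\ell/(2A)}\Big)\sum_kq_k.$$

Every interval of indices consists of a run of full blocks and parts of at most two other blocks. The claim follows with $\kappa=3A+8+4\mu$. □

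We can now prove the theorem. Apply Lemma 5.2 with $M_0=\max\{1,M\}$, and put $K_1=\max\{K,L,c\}$. By (8), after enlarging $B$ we may assume that all $\alpha_k\le\bar\alpha$. Let $\Delta_k$ be the value of $\Delta$ at step $k$, and define

$$U_k=\frac{\max\{\Delta_k,-L\}\mathbf 1\{\alpha_kZ_k\le M_0\}}{K_1},\qquad w_k=\frac{\nu(x_k)^\gamma}{K_0(1+V_k)}.$$

Then $|U_k|\le1+Z_k$ and $w_k\le1$. On $\{\alpha_kZ_k\le M_0\}$, concavity of the logarithm gives

$$\log(1+V_{k+1})\le\log(1+V_k)+K_0K_1\alpha_kw_kU_k. \tag{10}$$

Let $\kappa$ be the constant of Lemma 5.4 for $c/K_1$, and define $H$ by

$$\log(1+H)=\log(1+\eta)+K_0K_1(2+\kappa)M.$$

When $\eta<V_k\le H$, we have $\mathbb E[U_k\mid\mathcal F_{k-1}]\le-c/K_1$ and $w_k\ge w_0:=\min\{1,1/(K_0(1+H))\}$. Apply Lemma 5.4 to the sequence that equals $(w_k,U_k)$ at these times and $(1,-c/K_1)$ at all others.

On the resulting event, suppose that $j+1$ is the first index with $V_{j+1}>H$. Let $i\le j$ be the last index with $V_i\le\eta$. In (10), step $i$ contributes at most $2K_0K_1M$. Steps $i+1,\dots,j$ together contribute at most $K_0K_1\kappa M$. Thus $V_{j+1}\le H$, a contradiction.

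For $M\le1$ the constants $K_0,K_1,\kappa$ do not depend on $M$, so $H=\eta+O(M)$. □

### 5.3 Proof of Corollary 3.1

If $\sum_k\alpha_k<\infty$, then $\sum_k\alpha_kZ_k<\infty$ almost surely. Lemmas 5.1 and 5.2(a) give $1+V_{k+1}\le(1+V_k)(1+K_0K\alpha_kZ_k)$ for all large $k$, so $V_k$ is bounded.

Now suppose that $\sum_k\alpha_k=\infty$ and $\Psi(M)<\infty$. Fix $\eta>0$ and let $M_0=\max\{1,M\}$. By (8), $\alpha_k\to0$. By (5), almost surely $\alpha_kZ_k>M_0$ only finitely often.

Take $m$ so large that $\alpha_k\le\bar\alpha$ for $k\ge m$. Let $\tau$ be the first $k\ge m$ such that either $V_k\le\eta$, or $k>m$ and $\alpha_{k-1}Z_{k-1}>M_0$. Lemma 5.2(b) and $\nu\ge1$ give

$$\mathbb E[V_{k+1}\mathbf 1\{\tau>k+1\}\mid\mathcal F_{k-1}]\le(V_k-c\alpha_k)\mathbf 1\{\tau>k\}.$$

Hence $c\sum_{k\ge m}\alpha_k\mathbb P(\tau>k\mid\mathcal F_{m-1})\le V_m$, and $\tau$ is almost surely finite. This holds for all large $m$, so $V_k\le\eta$ infinitely often.

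Apply Theorem 1 conditionally at the first such time after $m$. We obtain

$$\mathbb P\big(\limsup_kV_k>H\big)\le B\sum_{k\ge m}\alpha_kQ(M/\alpha_k),$$

and the right side tends to zero as $m\to\infty$. This proves the claim about $V_k$ in (a). For (b), let $M\to0$ and then $\eta\to0$ along sequences. Lemma 5.1 gives the statements about $x_k$. □

### 5.4 Proof of Corollary 3.2

For $j\in\mathbb Z$, let $Q_j$ and $r_j$ be the suprema of $Q$ and $\rho$ on $[2^j,2^{j+1}]$. Since $r_j\le2^j\mathbb P(Z>2^j)/\mu$, a finite $p$th moment gives $\sum_j2^{j(p-1)}r_j<\infty$.

For $t\le T$ we have $\rho(t)^{T/t}\le2^{1-T/t}\rho(t)$. Therefore $Q_j\le\sum_{i\ge0}2^{1-2^{i-1}}r_{j-i}$, and summing over $j$ gives

$$\sum_{j\in\mathbb Z}2^{j(p-1)}Q_j<\infty. \tag{11}$$

There are $O(2^{jp})$ indices $k$ with $M/\alpha_k\in[2^j,2^{j+1})$, and each contributes at most $M2^{-j}Q_j$ to $\Psi(M)$. This proves (a).

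If $Z$ has an exponential moment, then, using also $\rho\le\frac12$, there is $\theta>0$ with $\rho(t)\le e^{-\theta t}$ for all $t>0$. Hence $\Psi(M)\le\sum_k\alpha_ke^{-\theta M/\alpha_k}$, which proves (b). □

## 6 Proofs of the lower bounds

### 6.1 Proof of Theorem 2

**Lemma 6.1.** *Under A4 there is $\Gamma_0\ge1$, depending only on $a$, $t_1$ and the laws of $Z$ and the $Y_i$, such that for all $T\ge t_1$,*

$$\mathbb P\Big(\max_i\max_{m\le6T/t_1}\sum_{k=1}^mY_i(S_k)>aT\Big)\ge Q(T)^{\Gamma_0}.$$

**Proof.** Let $b=\max\{t_1,4a^{-1}\max_i\mathbb E|Y_i|\}$. Fix $t\in[t_1,T]$, and choose $i$ with $\mathbb P(Y_i>at)\ge a\mathbb P(Z>t)$.

Consider a group of $\ell=\lceil t/b\rceil\le2t/t_1$ independent copies of $Y_i$. For each position, consider the event that this copy exceeds $at$ while the absolute values of the others sum to at most $at/2$. These events are disjoint. By independence and Markov's inequality, each has probability at least $\frac a2\mathbb P(Z>t)$. The group sum thus exceeds $at/2$ with probability at least

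$$(a\mu/b)\rho(t)\ge\rho(t)^{\Gamma_1},$$

where $\Gamma_1\ge1$ is chosen so that $2^{1-\Gamma_1}\le a\mu/b$.

Take $\lceil2T/t\rceil\le3T/t$ independent groups. They use at most $6T/t_1$ samples, so the probability in the lemma is at least $\rho(t)^{3\Gamma_1T/t}$.

To cover $t<t_1$, let $\Gamma_2=\log_2(1/\rho(t_1))\ge1$. For such $t$,

$$\rho(t)^{\Gamma_2T/t}\le2^{-\Gamma_2T/t_1}=\rho(t_1)^{T/t_1}.$$

The lemma follows with $\Gamma_0=3\Gamma_1\Gamma_2$. □

Suppose all iterates lie in $\mathcal K$. Optimality in (2) gives

$$\frac{h'(x_k)-h'(x_{k+1})}{\alpha_k}\in\partial f(x_{k+1};S_k).$$

Fix $i$, and let $\zeta_k=\langle h'(x_k),v_i\rangle-\min_{x\in\mathcal K}\langle h'(x),v_i\rangle\in[0,R]$. Since $1/\alpha_k$ is nondecreasing, summation by parts gives

$$\sum_{k=l}^mY_i(S_k)\le\sum_{k=l}^m\frac{\zeta_k-\zeta_{k+1}}{\alpha_k}\le\frac R{\alpha_m}\qquad(l\le m). \tag{12}$$

Put $T_j=2^jt_1$. Assign each index $k$ to the smallest class $j\ge0$ with $R/\alpha_k\le aT_j$. Class $j$ is an interval containing $N_j\le\infty$ indices.

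By (12), no sum over consecutive indices in class $j$ exceeds $aT_j$. Apply Lemma 6.1 to disjoint blocks of length $6\cdot2^j$, and separately apply A4 to single indices. Independence gives

$$\mathbb P(x_k\in\mathcal K\text{ for all }k)\le e^{-\max\{E_1,E_2\}},$$

where

$$E_1=\sum_j\Big\lfloor\frac{N_j}{6\cdot2^j}\Big\rfloor Q(T_j)^{\Gamma_0},\qquad E_2=a\sum_jN_j\mathbb P(Z>T_j).$$

Let $\Gamma=2\Gamma_0/a$. For $k$ in class $j\ge1$, we have $\alpha_k\le2R/(aT_j)$ and $\Gamma R/\alpha_k\in(\Gamma_0T_j,2\Gamma_0T_j]$. Splitting the supremum in (4) at $t=T_j$ gives

$$Q(\Gamma R/\alpha_k)\le Q(T_j)^{\Gamma_0}+2\Gamma_0\rho(T_j).$$

Class $0$ contributes at most $\bar\alpha N_0$ to $\Psi(\Gamma R)$, and this is at most a constant times $E_2$. Hence, for a constant $B'$ independent of the stepsizes,

$$\Psi(\Gamma R)\le B'\Big(E_1+E_2+\sum_jQ(T_j)\Big).$$

The last sum accounts for the rounding in $E_1$. It is finite by (11) with $p=1$, and the theorem follows. □

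### 6.2 Proof of Corollary 4.1

In family (I), Assumptions A1–A3 are immediate. Let $\mathcal K$ be a closed ball about $x^\star$, and let $L$ bound the subgradients of $F$ on it. Choose unit vectors $v_1,\dots,v_m$ with $\max_i\langle\xi,v_i\rangle\ge\|\xi\|_*/2$ for all $\xi$. Then A4 holds with

$$Y_i=\langle\xi,v_i\rangle-L,\qquad t_1=4\nu(x^\star)L+1,\qquad a=\min\Big\{\frac1m,\frac1{4\nu(x^\star)}\Big\}.$$

In family (II), $F$ is the sum of $\frac\mu2|x-1|$ and a $\frac\mu4$-Lipschitz function, so $\mathcal X^\star=\{1\}$. Assumption A3 holds because $f\ge0$ and $f(1;S)\le Z$. Every loss is nonincreasing on $[\frac12,1]$, so the iterates stay in $[1,\infty)$. For $m\ge3$, Assumption A4 holds on $\mathcal K=[\frac34,m-1]$ with

$$v=-1,\qquad Y=(Z/m)\mathbf 1\{N=m\}-\mu\mathbf 1\{N=1\},\qquad a=2^{-m},\qquad t_1=t_0.$$

Corollary 3.1 gives both probability-one statements.

Conversely, suppose $V_k$ is bounded with positive probability. By Lemma 5.1, the iterates then stay in one of the sets $\mathcal K$ above with positive probability. Theorem 2 gives $\Psi(M)<\infty$ for some $M$.

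Finally, suppose $V_k\to0$ with positive probability. Fix one of the sets $\mathcal K$, its constant $\Gamma$, and any $M>0$. Assumption A4 holds with the same data on every smaller ball about the minimizer. Since $h'$ is continuous there, we can choose such a ball on which $h'$ varies by at most $R=M/\Gamma$. For some deterministic $m$, all iterates from time $m$ onward lie in that ball with positive probability. Theorem 2, applied from time $m$, gives $\Psi(M)<\infty$. □

### 6.3 Proof of Proposition 1

Write $x=(u,v)$, let $S$ be uniform on $\{\pm1\}^2$, and set

$$f(x;S)=F(x)+\langle S,x\rangle,\qquad F(u,v)=\sum_{j\ge1}\delta_j\big[|v|-u/j\big]_+.$$

The weights $\delta_j>0$ are summable and will be chosen inductively. The losses are uniformly Lipschitz, and $\mathcal X^\star=\{(u,0):u\ge0\}$. It suffices to make $|v_k|$ unbounded.

First run the method with the $J$th partial sum $F_J$ in place of $F$, so that $x_{k+1}=\operatorname{prox}_{\alpha_kF_J}(x_k-\alpha_kS_k)$. Since $F_J$ is nonincreasing in $u$, we have $u_{k+1}\ge u_k-\alpha_kS_{k,1}$. Because $\sum_k\alpha_k^2=\infty$, it follows that $\limsup_ku_k=\infty$ almost surely.

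Let $b=2J+\sup_k\alpha_k$, and consider a time with $|v_k|\le J$ and $u_k\ge J(J+b)+2b$. From $x_k$, run the free random walk with increments $-\alpha_iS_i$ until its second coordinate has moved by more than $2J$. This time is almost surely finite, and that coordinate has then moved by at most $b$.

The two coordinates have the same quadratic variation, whose expectation at the stopping time is at most $b^2$. By the martingale maximal inequality, the first coordinate moves by less than $2b$ with probability at least $3/4$. On that event the walk stays in the cone $\{|v|\le u/J\}$. There $F_J=0$ and the proximal map is the identity, so the walk coincides with the iterates.

Thus $\mathbb P(\sup_i|v_i|>J\mid\mathcal F_{k-1})\ge3/4$ for infinitely many $k$. Lévy's zero-one law gives $\sup_i|v_i|>J$ almost surely. Choose $n_J$ with

$$\mathbb P\Big(\max_{k\le n_J}|v_k|>J\Big)\ge1-1/J.$$

Choose all later weights so small that $\operatorname{Lip}(F-F_J)\sum_{k\le n_J}\alpha_k\le1$. These requirements can be met for all $J$ together, by imposing geometrically decreasing bounds on the later weights at each stage. We have

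$$\|\operatorname{prox}_{\alpha F}(x)-\operatorname{prox}_{\alpha F_J}(x')\|_2\le\|x-x'\|_2+\alpha\operatorname{Lip}(F-F_J),$$

so the iterates for $F$ and $F_J$ differ by at most $1$ up to time $n_J$. The iterates for $F$ therefore satisfy $\mathbb P(\sup_k|v_k|>J-1)\ge1-1/J$ for every $J$, which proves the proposition. □
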